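\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\Kf}{\mathcal K_f}
\newcommand{\Sf}{\mathcal S_f}
\newcommand{\Err}{\mathcal E}

\begin{document}
\title{\textbf{Optimality of Newton's method under majorant condition in Banach spaces and Riemannian manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kantorovich's theorem bounds the error of $k$ Newton steps by the error $t_*-t_k$ of $k$ Newton steps on a scalar majorant function. We prove that over Banach spaces no algorithm does better. For every majorant with nonnegative higher Taylor coefficients, including those of Kantorovich and Smale, the least worst-case error attainable with $k$ evaluations of the operator and its derivative is exactly $t_*-t_k$. Parallel evaluations and randomization do not help. The exact optimal error is also found for every prescribed sequence of derivative orders. On Riemannian manifolds the answer is different: the majorant condition always permits doubly exponential convergence, with bounds independent of the dimension, even in the critical case, where the zero may be singular and Newton's method may be only linear. In the critical Lipschitz case, relative accuracy $\varepsilon$ costs exactly $\lceil\log_2(1/\varepsilon)\rceil$ evaluations in $\ell_1$, and $\log_2\log_2(1/\varepsilon)+O(1)$ evaluations in Hilbert spaces.
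\end{abstract}

\section{Introduction}

Kantorovich's theorem \cite{KA} and Smale's $\alpha$-theorem \cite{Smale} give conditions at a starting point under which an equation has a solution and Newton's method finds it. Both are instances of the majorant principle \cite{FS09,Wang,ZN}: if a scalar function $f$ majorizes the problem, then the error after $k$ Newton steps is at most $t_*-t_k$, where $t_*$ is the first zero of $f$ and $\{t_k\}$ is the Newton sequence of $f$. This theory was carried to Riemannian manifolds by Ferreira and Svaiter \cite{FS02}, Dedieu, Priouret and Malajovich \cite{DPM}, Alvarez, Bolte and Munier \cite{ABM}, and Li and Wang \cite{LW}. Bittencourt and Ferreira \cite{BF}, whose paper is our starting point, added robustness in the initial point and bounds for quadratic convergence in terms of $f$. The estimate $t_*-t_k$ is the same in all these settings, and it ceases to be quadratic in the \emph{critical case} $f'(t_*)=0$.

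The estimate is often called optimal \cite{GT}, in the sense that Newton's method attains it on the equation $f(t)=0$. This leaves open whether another method could extract more from the same hypotheses and the same number of evaluations. Results on the maximal order of iterations \cite{Colbrook,Woz} are asymptotic and do not decide this. Oracle lower bounds up to constant factors are known for second-order convex minimization \cite{ASS,NY} and for Gauss--Newton methods \cite{YG}, and minimax rates are known for scalar concave equations \cite{Concave}. Exact or asymptotically exact worst-case errors are known for smooth convex minimization \cite{Drori} and for fixed points of contractions \cite{JR,PR}. To our knowledge, the optimal error under the hypotheses of Kantorovich or Smale has not been determined.

In this paper we determine it over Banach spaces: it is $t_*-t_k$ for every $k$, so Newton's method is exactly optimal. The idea is easily described for $f(t)=\beta-t+Lt^2/2$. The increments $z_j=t_{j+1}-t_j$ satisfy
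\[
z_0=\beta,\qquad \bigl(1-L(z_0+\dots+z_{j-1})\bigr)z_j=\tfrac L2z_{j-1}^2,\quad j\geq1 .
\]
We read this recurrence as a single system of equations in $\ell_1$. The system again has majorant $f$, and its coordinates can be concealed so that each evaluation reveals only one of them. The concealment is a resisting oracle argument in the style of \cite{ASS,NY}. The splitting of a solution into Newton increments is related to the description of Newton iterates by Strahler numbers of trees, due to Esparza, Kiefer and Luttenberger \cite{EKL}.

We then show that on Riemannian manifolds Newton's method is far from optimal in the critical case. Known accelerations at singular zeros, such as \cite{Griewank,KKZ}, assume more smoothness and some structure of the singularity. We use only the majorant condition. It confines the zero to a cone whose vertex can be computed, and after one evaluation at the vertex, a linear homotopy of the kind used in \cite{SS} reaches the region of quadratic convergence in a bounded number of steps.

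Section~\ref{s:not} fixes the notation, and Section~\ref{s:main} states the two main theorems. The first is proved in Section~\ref{s:ban}, in a form covering derivatives of all orders, and the second in Section~\ref{s:riem}. Section~\ref{s:spec} treats the conditions of Lipschitz and Smale, and Section~\ref{s:fin} contains some open questions.

\subsection{Notation and auxiliary results}\label{s:not}

Throughout, $\M$ is either a connected, complete, finite-dimensional Riemannian manifold or a real Banach space, with a base point $p_0$. Open and closed balls are written $B(p,r)$ and $B[p,r]$. For a curve $\xi$, we denote by $\ell[\xi,a,b]$ its length on $[a,b]$ and by $P_{\xi,a,b}$ the parallel transport from $\xi(a)$ to $\xi(b)$. The Newton map of a vector field $X$ is
\[
N_X(p)=\exp_p\bigl(-\nabla X(p)^{-1}X(p)\bigr).
\]
In a Banach space $E$ we take $p_0=0$, geodesics are line segments, transport is the identity, and we write $F,F'$ for $X,\nabla X$. The space $\ell_1^n$ is $\mathbb R^n$ with the sum norm, and $\ell_1(I)$ is the space of summable families indexed by a set $I$.

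\begin{definition}
Let $0<R<\infty$. A $C^1$ function $f:[0,R)\to\mathbb R$ is a majorant function if
\begin{itemize}
\item[{\bf h1.}] $\beta:=f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ is convex and strictly increasing;
\item[{\bf h3.}] $f$ has a zero in $(0,R)$.
\end{itemize}
Its smallest zero is denoted by $t_*$, and we set $t_0=0$, $t_{k+1}=t_k-f(t_k)/f'(t_k)$.
\end{definition}

Always $f'(t_*)\leq0$. The following two conditions are assumed only where stated:
\begin{itemize}
\item[{\bf h4.}] $f'(t_*)<0$;
\item[{\bf h5.}] $f(t)=\beta-t+\sum_{n\geq2}a_nt^n$ on $[0,R)$, with all $a_n\geq0$.
\end{itemize}

\begin{definition}
The class $\Kf(\M)$ consists of the $C^1$ vector fields $X$ on $B(p_0,R)$ such that $\nabla X(p_0)$ is invertible, $\|\nabla X(p_0)^{-1}X(p_0)\|\leq\beta$, and
\begin{equation}\label{e:maj}
\bigl\|\nabla X(p_0)^{-1}\bigl[P_{\xi,b,0}\nabla X(\xi(b))P_{\xi,a,b}-P_{\xi,a,0}\nabla X(\xi(a))\bigr]\bigr\|
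\leq f'(\ell[\xi,0,b])-f'(\ell[\xi,0,a])
\end{equation}
for $0\leq a\leq b$, whenever $\xi$ has length less than $R$ and consists of a minimizing geodesic from $p_0$ followed by a geodesic.

If $f$ satisfies {\bf h5} and $E$ is a Banach space, $\Sf(E)$ consists of the maps $F:B(0,R)\to E$ that equal their Taylor series at $0$, have $F'(0)$ invertible, and satisfy
\[
\|F'(0)^{-1}F(0)\|\leq\beta,\qquad \|F'(0)^{-1}F^{(n)}(0)\|\leq n!\,a_n,\quad n\geq2 .
\]
\end{definition}

Condition \eqref{e:maj} is the majorant condition with respect to $\mathcal G_2(p_0,R)$ of \cite{ABM,BF}. Every $F\in\Sf(E)$ satisfies $\|F'(0)^{-1}F''(x)\|\leq f''(\|x\|)$, so $\Sf(E)\subset\Kf(E)$ by integration. We use Kantorovich's theorem in the following form.

\begin{proposition}\label{p:kant}
Each $X\in\Kf(\M)$ has exactly one zero $p_*(X)$ in $B[p_0,t_*]$. The iterates $p_{k+1}=N_X(p_k)$ are well defined, and
\[
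d(p_0,p_k)\leq t_k<t_*,\qquad \|\nabla X(p_k)^{-1}X(p_k)\|\leq t_{k+1}-t_k,\qquad d(p_k,p_*(X))\leq t_*-t_k\leq2^{-k}t_* .
\]
Under {\bf h4} there is a constant $c$, depending only on $f$, such that $t_*-t_{k+1}\leq c(t_*-t_k)^2$.
\end{proposition}
\begin{proof}
See \cite{FS09} for Banach spaces, and \cite{ABM} and \cite[Section 3]{BF} for manifolds.
\end{proof}

\section{Optimality of Newton's Method}\label{s:main}

We first specify the algorithms with which Newton's method is compared.

\begin{definition}
An algorithm with $k$ rounds and width $m$ knows $\M$, $p_0$ and $f$, but not $X$. In each round $j=0,\dots,k-1$ it chooses $m$ points of $B(p_0,R)$ and receives $X$ and $\nabla X$ at these points. It then returns a point $\mathcal A(X)\in B(p_0,R)$. All choices are arbitrary functions of the answers already received. The optimal error with $k$ evaluations is
\[
\Err_k(f,\M):=\inf_{\mathcal A}\ \sup_{X\in\Kf(\M)}d\bigl(\mathcal A(X),p_*(X)\bigr),
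\]
where the infimum is over algorithms with $k$ rounds and width one.
\end{definition}

A \emph{randomized} algorithm on $\ell_1(I)$ is a family of algorithms indexed by a probability space, such that for each input the coordinates of all chosen points are random variables. Proposition~\ref{p:kant} gives $\Err_k(f,\M)\leq t_*-t_k$. Our first result is the converse.

\begin{theorem}\label{t:one}
Let $f$ be a majorant function satisfying {\bf h5}. Then, for every $k\geq1$,
\[
\max_{E\ \mathrm{Banach}}\Err_k(f,E)=\Err_k(f,\ell_1)=t_*-t_k .
\]
More precisely, consider algorithms with $k$ rounds and any width $m$.
\begin{itemize}
\item[{\bf i)}] Let $E=\ell_1$, or $E=\ell_1^n$ with $n\geq mk(k+1)/2+k+2$. For every algorithm there is $F\in\Sf(E)$ with $F'(0)=I$ and $\|\mathcal A(F)-p_*(F)\|\geq t_*-t_k$.
\item[{\bf ii)}] Let $E=\ell_1([0,1])$. For every randomized algorithm there is $F\in\Sf(E)$ with $F'(0)=I$ for which the same inequality holds with probability one.
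\end{itemize}
\end{theorem}

In the second result the geometry enters through one number. Let $\varrho\in(0,t_*]$ be such that
\begin{equation}\label{e:spread}
d(\exp_qu,\exp_qv)\leq2\|u-v\|
\end{equation}
whenever $q\in B[p_0,t_*]$, $\|u\|,\|v\|\leq\varrho$ and $d(q,\exp_qu)=\|u\|$.

\begin{remark}\label{r:rho}
In a Hilbert space we may take $\varrho=t_*$. On a manifold such a $\varrho$ exists by compactness, since the differential of $\exp_q$ at $0$ is the identity. If the sectional curvature is at least $-\kappa$, with $\kappa\geq0$, we may take $\varrho=\min\{t_*,2/\sqrt\kappa\}$. Indeed, one of the two geodesics is minimizing, so Toponogov's hinge theorem \cite[Theorem 2.2]{CE} bounds the left side of \eqref{e:spread} by the corresponding distance in constant curvature $-\kappa$. There the exponential map has Lipschitz constant at most $\sinh(2)/2<2$ on the ball of radius $2/\sqrt\kappa$.
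\end{remark}

\begin{theorem}\label{t:two}
For every majorant function $f$, whether or not {\bf h4} holds, there is an integer $C_f$ with the following property. If $\M$ is a Riemannian manifold or a Hilbert space and $\varrho$ is as in \eqref{e:spread}, then
\[
\Err_k(f,\M)\leq t_*\,2^{-2^{k-k_0}}\qquad\text{for all }k\geq k_0:=C_f+\lceil\log_2(t_*/\varrho)\rceil .
\]
\end{theorem}

\section{The Optimal Method in Banach Spaces}\label{s:ban}

In this section $f$ satisfies {\bf h5}. Fix integers $\nu_0\geq1$ and $\nu_1,\nu_2,\ldots\geq0$. A \emph{$\nu$-algorithm} is defined as before, except that in round $j$ it receives $F,F',\dots,F^{(\nu_j)}$.

Consider the following $\nu$-algorithm of width one. Put $x_0=0$ and $M_{-1}=0$. Let $M_j$ be the polynomial map whose Taylor coefficients at $x_j$ are those of $F$ in degrees at most $\nu_j$, and those of $M_{j-1}$ in higher degrees. Define a zero of $M_j$ by
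\begin{equation}\label{e:method}
x_{j+1}:=\lim_{l\to\infty}y_l,\qquad y_0=x_j,\quad y_{l+1}=y_l-F'(0)^{-1}M_j(y_l).
\end{equation}
Let $s_0=0,s_1,s_2,\dots$ be the sequence obtained by applying this method to $f$.

If all $\nu_j\leq1$, then $x_{j+1}=x_j-F'(x_i)^{-1}F(x_j)$, where $i\leq j$ is the last index with $\nu_i=1$. This includes the modified Newton method and Shamanskii's method. If all $\nu_j=1$, it is Newton's method and $s_j=t_j$.

\begin{theorem}\label{t:three}
For every Banach space $E$ and every $F\in\Sf(E)$, the method \eqref{e:method} is well defined and
\begin{equation}\label{e:upper}
\|x_k-p_*(F)\|\leq t_*-s_k .
\end{equation}
If all $\nu_j\leq1$, this holds for every $F\in\Kf(E)$. Conversely, statements {\bf i} and {\bf ii} of Theorem~\ref{t:one} hold for $\nu$-algorithms, with $t_*-s_k$ in place of $t_*-t_k$.
\end{theorem}

\subsection{Convergence}

Replacing $F$ by $F'(0)^{-1}F$, we assume $F'(0)=I$. Put $g(t)=f(t)+t$. For a power series $\Phi(v)=\sum_n\Phi^{[n]}(v,\dots,v)$ with symmetric multilinear coefficients, write $\Phi\ll\phi$ if each $\|\Phi^{[n]}\|$ is at most the $n$-th coefficient of the scalar series $\phi$. Thus $I-F\ll g$ for $F\in\Sf(E)$. The symbols $[\,\cdot\,]_{\leq n}$ and $[\,\cdot\,]_{>n}$ select the terms of the indicated degrees in $v$.

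\begin{lemma}\label{l:upper}
The upper bounds in Theorem~\ref{t:three} hold, and $s_j\leq s_{j+1}\leq t_*$ for all $j$.
\end{lemma}
\begin{proof}
Let $F\in\Sf(E)$. Put $d_j=x_{j+1}-x_j$, and define $\Phi_j,\Psi_j$ by
\[
M_j(x_j+v)=v-\Phi_j(v),\qquad F(x_j+v)=v-\Phi_j(v)-\Psi_j(v).
\]
Then $\Phi_0=[I-F]_{\leq\nu_0}$ and $\Psi_0=[I-F]_{>\nu_0}$. By \eqref{e:method}, $d_j$ is the limit of the iterates of $\Phi_j$ from $0$, so $d_j=\Phi_j(d_j)$. The definition of $M_{j+1}$ now gives
\begin{equation}\label{e:rec}
\Psi_{j+1}(v)=[\Psi_j(d_j+v)]_{>\nu_{j+1}},\qquad
\Phi_{j+1}(v)=[\Phi_j(d_j+v)]_{>0}+[\Psi_j(d_j+v)]_{\leq\nu_{j+1}} .
\end{equation}
Let $\phi_j,\psi_j,\delta_j$ be the corresponding objects for $-f$. They obey the same recursion, and
\begin{equation}\label{e:scalar}
f(s_j+t)=\phi_j(t)+\psi_j(t)-t .
\end{equation}
We prove by induction that $\|x_j\|\leq s_j\leq t_*$, $\Phi_j\ll\phi_j$ and $\Psi_j\ll\psi_j$. This is true for $j=0$. If it is true for $j$, then $\phi_j$ and $\psi_j$ have nonnegative coefficients, and \eqref{e:scalar} gives $\phi_j(t_*-s_j)\leq t_*-s_j$. Hence the iterates of $\phi_j$ from $0$ increase to a limit $\delta_j\leq t_*-s_j$. By multilinearity,
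\[
\|v\|\leq t,\quad\|v'-v\|\leq t'-t\qquad\Longrightarrow\qquad\|\Phi_j(v')-\Phi_j(v)\|\leq\phi_j(t')-\phi_j(t).
\]
So the iterates of $\Phi_j$ converge as well, and $\|d_j\|\leq\delta_j$. The relation $\ll$ is preserved by sums, by truncations, and by shifting the arguments by $d_j$ and $\delta_j$. Therefore \eqref{e:rec} completes the induction.

The same argument, applied to $\Phi_k+\Psi_k\ll\phi_k+\psi_k$, yields a fixed point $v$ with $\|v\|\leq t_*-s_k$. Then $x_k+v$ is a zero of $F$ in $B[0,t_*]$, so it is $p_*(F)$. This proves \eqref{e:upper}.

Now let all $\nu_j\leq1$ and $F\in\Kf(E)$. Here $\delta_j=f(s_j)/|f'(s_i)|$, with $i\leq j$ the last index such that $\nu_i=1$. This is at least $f(s_j)$ and at most the Newton step at $s_j$. Hence $s_j<t_*$ and $s_j\to t_*$. Suppose that $\|d_l\|\leq\delta_l$ for $l<j$ and $\|F(x_j)\|\leq f(s_j)$. Condition \eqref{e:maj} gives $\|I-F'(x_i)\|\leq1+f'(s_i)<1$, so $d_j$ is defined and $\|d_j\|\leq\delta_j$. Apply \eqref{e:maj} on each segment between consecutive iterates, and use {\bf h2}, to get
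\[
\|F'(x_j+\theta d_j)-F'(x_i)\|\leq f'(s_j+\theta\delta_j)-f'(s_i),\qquad0\leq\theta\leq1 .
\]
Integration yields $\|F(x_{j+1})\|\leq f(s_{j+1})-f(s_j)-f'(s_i)\delta_j=f(s_{j+1})$. By induction these bounds hold for all $j$. Thus $x_j\to p_*(F)$, and \eqref{e:upper} follows.
\end{proof}

\subsection{Splitting the majorant function}

Fix $k\geq1$. For the rest of this section we keep $\delta_j=s_{j+1}-s_j$ for $j<k$, but redefine $s_{k+1}:=t_*$ and $\delta_k:=t_*-s_k$. Write $\delta=(\delta_0,\dots,\delta_k)$.

For $\alpha=(\alpha_0,\dots,\alpha_j)$ with nonnegative integer entries, let $c_\alpha$ be the coefficient of $z^\alpha$ in $g(z_0+\dots+z_j)$. Thus $c_\alpha=0$ if $|\alpha|=1$, and $c_\alpha=a_n\,n!/\alpha!$ if $|\alpha|=n\geq2$. Define $H_k=\emptyset$ and
\[
H_j=\{(\alpha_0,\dots,\alpha_j):\ \alpha_i+\dots+\alpha_j>\nu_i\ \text{ for all }i\leq j\},\qquad0\leq j<k .
\]
These will be the monomials that cannot be detected in rounds $0,\dots,j$. Set $h_{-1}=\beta$ and $h_j(z)=\sum_{\alpha\in H_j}c_\alpha z^\alpha$. Every $\alpha\in H_j$ has $\alpha_j\geq1$, so there are power series $b_j$ in $z_0,\dots,z_j$ with
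\begin{equation}\label{e:split}
g(z_0+\dots+z_j)-g(z_0+\dots+z_{j-1})=z_jb_j(z)+h_j(z),\qquad0\leq j\leq k .
\end{equation}

\begin{lemma}\label{l:ident}
We have $\delta_j=\delta_jb_j(\delta)+h_{j-1}(\delta)$ for $0\leq j\leq k$.
\end{lemma}
\begin{proof}
Let $j+1<k$. Substituting $z_j+z_{j+1}$ for $z_j$ in $h_j$ gives the sum of $c_\alpha z^\alpha$ over those $(\alpha_0,\dots,\alpha_{j+1})$ with $\alpha_i+\dots+\alpha_{j+1}>\nu_i$ for all $i\leq j$. Keeping the terms with $\alpha_{j+1}>\nu_{j+1}$ gives $h_{j+1}$. Since $h_0=\psi_0$, comparison with \eqref{e:rec} shows that
\[
\psi_j(t)=h_j(\delta_0,\dots,\delta_{j-1},t),\qquad0\leq j<k .
\]
As $\phi_j(\delta_j)=\delta_j$, equation \eqref{e:scalar} gives $h_j(\delta)=f(s_{j+1})$. The latter equality also holds for $j=-1$ and $j=k$. Therefore, by \eqref{e:split},
\[
\delta_jb_j(\delta)=g(s_{j+1})-g(s_j)-f(s_{j+1})=\delta_j-f(s_j)=\delta_j-h_{j-1}(\delta).\qedhere
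\]
\end{proof}

\subsection{Relationship between the majorant function and the worst operator}

Let $E$ be one of the spaces in Theorem~\ref{t:one}. Partition its coordinates into blocks $E_0,\dots,E_k$. Let $x^{(j)}$ be the component of $x$ in $E_j$, and let $\sigma_j(x)$ be the sum of the coordinates of $x^{(j)}$. Suppose we are given standard basis vectors $u_j\in E_j$ for $j\leq k$, and linear functionals $\lambda_j$ for $j<k$, with
\begin{equation}\label{e:adm}
|\lambda_j(x)|\leq\|x^{(j)}\|,\qquad\lambda_j(u_j)=1 .
\end{equation}
With $\sigma=(\sigma_j)$ and $\lambda=(\lambda_j)$, define, for $0\leq l\leq k$,
\begin{equation}\label{e:worst}
F_l(x)=x-\beta u_0-\sum_{j=0}^kb_j(\sigma(x))\,x^{(j)}-\sum_{j=0}^{l-1}h_j(\lambda(x))\,u_{j+1}.
\end{equation}
Of the given vectors and functionals, $F_l$ involves only $u_0,\dots,u_l$ and $\lambda_0,\dots,\lambda_{l-1}$.

\begin{lemma}\label{l:worst}
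Each $F_l$ belongs to $\Sf(E)$ and has $F_l'(0)=I$. Moreover, $p_*(F_k)=\sum_{j=0}^k\delta_ju_j$.
\end{lemma}
\begin{proof}
Let $n\geq2$ and take $y_r\in E_{i_r}$ for $r=1,\dots,n$. Put $j=\max_ri_r$, and for $i\leq j$ let $\alpha_i$ be the number of $r$ with $i_r=i$. Define
\[
B_n(y_1,\dots,y_n)=
\begin{cases}
\dfrac{a_n}{\alpha_j}\displaystyle\sum_{r:\,i_r=j}y_r\prod_{r'\neq r}\sigma_{i_{r'}}(y_{r'}),&\alpha\notin H_j,\\[3ex]
a_nu_{j+1}\displaystyle\prod_r\lambda_{i_r}(y_r),&\alpha\in H_j,\ j<l,\\[2ex]
0,&\alpha\in H_j,\ j\geq l .
\end{cases}
\]
In each case the norm is at most $a_n\prod_r\|y_r\|$. Since $\|x\|=\sum_j\|x^{(j)}\|$, the multilinear extension of $B_n$ to $E$ has norm at most $a_n$, and it is symmetric. When $B_n(x,\dots,x)$ is expanded by blocks, each $\alpha$ occurs $n!/\alpha!$ times. Hence
\[
F_l(x)=x-\beta u_0-\sum_{n\geq2}B_n(x,\dots,x),
\]
which proves the first assertion.

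At $x=\sum_j\delta_ju_j$ we have $\sigma_j(x)=\delta_j$ and $\lambda_j(x)=\delta_j$. So the component of $F_k(x)$ in $E_j$ is $[\delta_j-\delta_jb_j(\delta)-h_{j-1}(\delta)]u_j$, which vanishes by Lemma~\ref{l:ident}. Since $\|x\|=t_*$, this zero is $p_*(F_k)$.
\end{proof}

\begin{lemma}\label{l:hide}
Let $j<l\leq k$ and $x\in B(0,R)$. If $\lambda_j(x)=\dots=\lambda_{l-1}(x)=0$, then $F_l$ and $F_j$ have the same derivatives of orders $0,\dots,\nu_j$ at $x$.
\end{lemma}
\begin{proof}
We have $F_j-F_l=\sum_{i=j}^{l-1}h_i(\lambda)u_{i+1}$. By the definition of $H_i$, every monomial of $h_i(\lambda)$ contains more than $\nu_j$ factors among $\lambda_j,\dots,\lambda_i$. All these factors vanish at $x$.
\end{proof}

\subsection{Proof of Theorems~\ref{t:three} and \ref{t:one}}

In view of Lemma~\ref{l:upper}, only the lower bounds remain. Consider first a deterministic $\nu$-algorithm. Choose the blocks so that $\dim E_j=m(j+1)+1$ for $j<k$, and let $E_k$ contain the remaining coordinates. Then $\dim E_k\geq2$.

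Let $S_0$ be the set of points chosen in round $0$. Suppose that $S_0,\dots,S_j$ are defined, with $j<k$. Their union has at most $m(j+1)$ points, so some nonzero linear functional of $x^{(j)}$ vanishes on it. Divide this functional by a coefficient of largest modulus, call the result $\lambda_j$, and let $u_j$ be the corresponding basis vector. Then \eqref{e:adm} holds and
\begin{equation}\label{e:vanish}
\lambda_j=0\quad\text{on }S_0\cup\dots\cup S_j .
\end{equation}
Now $F_j$ is defined. If $j+1<k$, let $S_{j+1}$ be the set chosen in round $j+1$ on the input $F_j$. If $j+1=k$, put $\hat x=\mathcal A(F_{k-1})$.

By \eqref{e:vanish} and Lemma~\ref{l:hide}, all the maps $F_j,\dots,F_k$ give the same answers of order $\nu_j$ on $S_j$, whichever $u_k$ is chosen. By induction on $j$, the algorithm chooses $S_0,\dots,S_j$ and receives identical answers in rounds $0,\dots,j$ on all these inputs. In particular, $\mathcal A(F_k)=\hat x$. Two distinct basis vectors of $E_k$ are at distance $2$, so one of them, taken as $u_k$, satisfies $\|\hat x^{(k)}-\delta_ku_k\|\geq\delta_k$. Lemma~\ref{l:worst} gives
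\[
\|\mathcal A(F_k)-p_*(F_k)\|\geq\delta_k=t_*-s_k .
\]
This proves statement {\bf i}.

For statement {\bf ii}, split $[0,1]$ into $k+1$ uncountable blocks. If $x$ is a random point of $B(0,R)$, then $\sum_{i\in J}\mathbb E|x_i|\leq R$ for every finite set $J$. Hence, for all but countably many $i$, we have $x_i=0$ almost surely. Repeat the construction with the random sets $S_j$. At stage $j$, pick a fixed coordinate in $E_j$ that vanishes almost surely on $S_0\cup\dots\cup S_j$, and let $u_j$ and $\lambda_j$ be its basis vector and coordinate functional. Then each $F_j$ is a fixed map, and \eqref{e:vanish} holds almost surely. Finally, choose $u_k$ at a coordinate where $\hat x$ vanishes almost surely. With probability one, $\mathcal A(F_k)=\hat x$, and this point differs from $p_*(F_k)$ by $\delta_k$ in that coordinate.

Theorem~\ref{t:three} is proved. Theorem~\ref{t:one} is the case where all $\nu_j=1$. \qed

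\section{On the Proof of Theorem~\ref{t:two}}\label{s:riem}

Under {\bf h4}, Newton's method suffices. In Proposition~\ref{p:kant} we may take $c\geq1/t_*$, and if $c\,2^{-k_0}t_*\leq1/2$, then $t_*-t_k\leq t_*2^{-2^{k-k_0}}$ for $k\geq k_0$.

We therefore assume $f'(t_*)=0$. Dividing all lengths by $t_*$ and replacing $f(t)$ by $f(t_*t)/t_*$, we also assume $t_*=1$. Fix $r\in(0,1]$ with $1+r<R$. By {\bf h2}, $f'$ has a finite Lipschitz constant $K$ on $[0,1+r]$, and $K\geq f'(1)-f'(0)=1$. Convexity of $f'$ and integration give
\begin{equation}\label{e:fb}
|f'(t)|\geq1-t,\qquad\tfrac12(1-t)^2\leq f(t)\leq\tfrac K2(1-t)^2,\qquad0\leq t\leq1 .
\end{equation}
Set
\[
\tau(q)=1-d(p_0,q),\qquad\Lambda=2\sqrt{3K},\qquad n=\lceil320K^3\rceil .
\]

\subsection{Relationship between the majorant function and the vector field}

Let $Y\in\Kf(\M)$ and $\tau(q)>0$. Fix a minimizing geodesic from $p_0$ to $q$. Let $T$ be the transport back along it, followed by $\nabla Y(p_0)^{-1}$. Let $\zeta:[0,\ell]\to\M$ be a unit-speed geodesic from $q$, with $d(p_0,q)+\ell\leq1+r$, and put
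\[
\bar Y(s)=TP_{\zeta,s,0}\,Y(\zeta(s)),\qquad A_Y(s)=TP_{\zeta,s,0}\,\nabla Y(\zeta(s))\,P_{\zeta,0,s}.
\]
Then $\bar Y'(s)=A_Y(s)\zeta'(0)$. With $d_0=d(p_0,q)$, condition \eqref{e:maj}, the Neumann series and \eqref{e:fb} give
\begin{equation}\label{e:A}
\|A_Y(0)^{-1}\|\leq\frac1{|f'(d_0)|}\leq\frac1{\tau(q)},\qquad
\|A_Y(s)-A_Y(s')\|\leq f'(d_0+s)-f'(d_0+s')\leq K(s-s')
\end{equation}
for $0\leq s'\leq s\leq\ell$. We measure the Newton step at $q$ by
\[
\mu(Y,q)=K\,\|\nabla Y(q)^{-1}Y(q)\|/\tau(q),
\]
which is defined only when $\tau(q)>0$.

\begin{lemma}\label{l:step}
If $\mu:=\mu(Y,q)\leq1/4$, then $\mu(Y,N_Y(q))\leq\mu^2$ and $d(q,p_*(Y))\leq2\mu\,\tau(q)$.
\end{lemma}
\begin{proof}
We may assume $\mu>0$. Write $\tau=\tau(q)$, and let $\zeta$ be the geodesic of the Newton step, of length $\ell=\mu\tau/K$. Since $\bar Y(0)+\ell A_Y(0)\zeta'(0)=0$, inequalities \eqref{e:A} give $\|\bar Y(\ell)\|\leq K\ell^2/2$ and $\|A_Y(\ell)^{-1}\|\leq1/(\tau-K\ell)$. The next Newton step therefore has length at most
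\[
\frac{\mu\ell}{2(1-\mu)}\leq\frac\ell6 .
\]
Also $\tau(N_Y(q))\geq(1-\mu)\tau>0$. Hence $\mu(Y,N_Y(q))\leq\mu^2/(2(1-\mu)^2)\leq\mu^2$. Repeating the argument, we see that the Newton iterates converge to a point within $2\ell\leq2\mu\tau\leq\tau/2$ of $q$. This point lies in $B(p_0,1)$ and is a zero by continuity, so it is $p_*(Y)$.
\end{proof}

The next lemma places the zero in a cone. It is the only step that uses the inner product.

\begin{lemma}\label{l:cone}
Let $q=p_j$ be the $j$-th Newton iterate of $Y$ from $p_0$. Suppose that $a:=1-t_j\leq\varrho$ and $v:=-\nabla Y(q)^{-1}Y(q)\neq0$. Then the point $y=\exp_q(av/\|v\|)$ satisfies
\[
d(p_*(Y),y)\leq\Lambda\,\tau(p_*(Y)).
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be a minimizing geodesic from $q$ to $p_*(Y)$, with length $\ell$ and unit initial velocity $w$. By Proposition~\ref{p:kant}, we have $d(p_0,q)\leq t_j$, $0<\ell\leq a$ and $\|v\|\leq\delta:=f(t_j)/|f'(t_j)|$. Put $\eta=f(t_j+\ell)/f(t_j)\in[0,1]$. From
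\[
0=\bar Y(\ell)=A_Y(0)(\ell w-v)+\int_0^\ell\bigl(A_Y(s)-A_Y(0)\bigr)w\,ds,
\]
together with \eqref{e:A} and {\bf h2}, we obtain
\[
\|\ell w-v\|\leq\frac{f(t_j+\ell)-f(t_j)-f'(t_j)\ell}{|f'(t_j)|}=\ell-\delta(1-\eta).
\]
Taking the inner product with $w$ gives $\langle v,w\rangle\geq\delta(1-\eta)\geq\|v\|(1-\eta)$. Thus $u=v/\|v\|$ satisfies
\[
\|w-u\|^2\leq2\eta\leq2K(a-\ell)^2/a^2,
\]
where we used \eqref{e:fb}. Consequently,
\[
\|\ell w-au\|^2=(a-\ell)^2+a\ell\|w-u\|^2\leq3K(a-\ell)^2 .
\]
Since $a-\ell=1-t_j-\ell\leq\tau(p_*(Y))$, the result follows from \eqref{e:spread}.
\end{proof}

\subsection{The algorithm}

Let $j$ be the least integer with $2^{-j}\leq\min\{\varrho,\ r/(20K\Lambda)\}$. Given $X\in\Kf(\M)$, proceed as follows.

\begin{enumerate}
\item Evaluate $X$ at its Newton iterates $p_0,\dots,p_j$. If $\mu(X,p_j)\leq1/4$, continue with Newton's method and omit the remaining steps.
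\item Evaluate $X$ at the point $y\in B[p_0,1]$ of Lemma~\ref{l:cone}. If $X(y)=0$, return $y$.
\item Let $\mathcal C$ be the set of fields in $\Kf(\M)$ having the observed values and derivatives at $p_0,\dots,p_j,y$. Choose any $X_0\in\mathcal C$, as a function of these data, and put $q_0=p_*(X_0)$.
\item For $l=1,\dots,n$, put $X_l=X_0+\frac ln(X-X_0)$ and $q_l=N_{X_l}(q_{l-1})$.
\item Continue with Newton's method for $X$ from $q_n$.
\end{enumerate}

The set $\mathcal C$ is nonempty because it contains $X$. The field $X_0$ is known to the algorithm, so Step~3 costs no evaluations and Step~4 costs $n$.

\begin{lemma}\label{l:C}
If Step~3 is reached, then $\mathcal C$ is convex, and every $Y\in\mathcal C$ satisfies
\[
d(p_*(Y),y)\leq\Lambda\,\tau(p_*(Y)),\qquad0<\tau(p_*(Y))\leq r/(4\Lambda).
\]
\end{lemma}
\begin{proof}
All members of $\mathcal C$ have the same value and derivative at $p_0$. Once the factor $\nabla X(p_0)^{-1}$ is fixed, the left side of \eqref{e:maj} is a seminorm of the field. This proves convexity.

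All members of $\mathcal C$ have the same Newton iterates $p_0,\dots,p_j$ and the same Newton step $v$ at $p_j$. So Lemma~\ref{l:cone} applies to each of them with the same $y$. As $Y(y)\neq0$, it also gives $\tau(p_*(Y))>0$. Finally, $\mu(X,p_j)>1/4$ implies $\tau(p_j)<4K\|v\|\leq4K2^{-j}$, and hence
\[
\tau(p_*(Y))\leq\tau(p_j)+d(p_j,p_*(Y))\leq5K2^{-j}\leq r/(4\Lambda).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:path}
Step~4 is well defined, and $\mu(X_l,q_l)\leq1/16$ for $l=0,\dots,n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:C}, all $X_l$ lie in $\mathcal C$, and $\tau(q_0)>0$. Thus $\mu(X_0,q_0)=0$. Assume the bound for some $l<n$, and write $q=q_l$, $\tau=\tau(q)$ and $p=p_*(X_l)$. Lemma~\ref{l:step} gives $d(q,p)\leq\tau/2$, so $\tau/2\leq\tau(p)\leq3\tau/2$. By Lemma~\ref{l:C},
\[
\ell:=d(q,y)\leq\tfrac12\tau+\tfrac32\Lambda\tau\leq2\Lambda\tau\leq4\Lambda\tau(p)\leq r .
\]
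We may therefore use \eqref{e:A} along a minimizing geodesic from $q$ to $y$, with the same $T$ for all fields in $\mathcal C$. Let $Z=X-X_0$, and put $\bar Z=\bar X-\bar X_0$ and $A_Z=A_X-A_{X_0}$. The function $A_Z$ is $2K$-Lipschitz. Because of the evaluation at $y$, we have $\bar Z(\ell)=0$ and $A_Z(\ell)=0$. Hence
\[
\|A_Z(0)\|\leq2K\ell\leq4K\Lambda\tau,\qquad\|\bar Z(0)\|\leq K\ell^2\leq4K\Lambda^2\tau^2 .
\]
Let $w=\nabla X_l(q)^{-1}X_l(q)$ and $w'=\nabla X_{l+1}(q)^{-1}X_{l+1}(q)$. Then $\|w\|\leq\tau/(16K)$, and
\[
\|w'-w\|=\frac1n\bigl\|A_{X_{l+1}}(0)^{-1}\bigl(\bar Z(0)-A_Z(0)w\bigr)\bigr\|
\leq\frac{4K\Lambda^2\tau^2+\Lambda\tau^2/4}{n\tau}\leq\frac{5K\Lambda^2\tau}{n}.
\]
It follows that $\mu(X_{l+1},q)\leq1/16+60K^3/n\leq1/4$. Lemma~\ref{l:step} now gives $\mu(X_{l+1},q_{l+1})\leq1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:two}}

After at most $j+2+n$ evaluations, the algorithm has found either $p_*(X)$ or a point $q$ with $\mu(X,q)\leq1/4$. In the latter case, by Lemma~\ref{l:step}, $i$ further Newton steps leave an error of at most $2\cdot4^{-2^i}\leq2^{-2^i}$. Since
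\[
j\leq\lceil\log_2(20K\Lambda/r)\rceil+\lceil\log_2(1/\varrho)\rceil,
\]
undoing the normalization proves the theorem with
\begin{equation}\label{e:Cf}
C_f=\lceil\log_2(20K\Lambda/r)\rceil+2+\lceil320K^3\rceil .
\end{equation}
\qed

\section{Special cases}\label{s:spec}

\subsection{Under Lipschitz's condition}

\begin{theorem}
Let $f(t)=\beta-t+Lt^2/2$ on $[0,R)$, where $\beta,L>0$, $2\beta L\leq1$ and $R>2/L$. Put $\Delta=\sqrt{1-2\beta L}$ and $\theta=(1-\Delta)/(1+\Delta)$.
\begin{itemize}
\item[{\bf i)}] For every $k\geq1$,
\[
\Err_k(f,\ell_1)=\frac{2\Delta}{L}\,\frac{\theta^{2^k}}{1-\theta^{2^k}}\quad\text{if }2\beta L<1,\qquad\qquad
\Err_k(f,\ell_1)=\frac{2^{-k}}L\quad\text{if }2\beta L=1 .
\]
The lower bound already holds for quadratic systems in $O(k^2)$ unknowns.
\item[{\bf ii)}] If $\M$ has sectional curvature at least $-\kappa$, with $\kappa\geq0$, then, uniformly in $\beta$ and in the dimension,
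\[
\Err_k(f,\M)\leq L^{-1}2^{-2^{k-k_0}}\qquad\text{for }k\geq k_0=329+\bigl\lceil\log_2\max\{1,\sqrt\kappa/(2L)\}\bigr\rceil .
\]
\item[{\bf iii)}] If $2\beta L=1$ and $H\neq\{0\}$ is a Hilbert space, then for $k\geq329$,
\[
L^{-1}2^{-2^{k+4}}\leq\Err_k(f,H)\leq L^{-1}2^{-2^{k-329}} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Item {\bf i} is Theorem~\ref{t:one} with the classical formula for $t_*-t_k$, see \cite{GT}. For the upper bounds, increasing $\beta$ to $1/(2L)$ enlarges the class and does not change $p_*(X)$. After normalization we may take $K=r=1$, so \eqref{e:Cf} gives $C_f=329$. Now apply Theorem~\ref{t:two} and Remark~\ref{r:rho}.

The lower bound in {\bf iii} uses a standard nested interval argument, cf.\ \cite{NY}. It suffices to treat $H=\mathbb R$, since the example can be extended by the identity on the orthogonal complement of a line. Let $\chi$ be the piecewise quadratic $C^1$ function that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|\leq4$ and $|\chi''|\leq16$. Put $c_0=r_0=\beta$, $F_0(x)=x-\beta$, and
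\[
r_{j+1}=\frac{Lr_j^2}{16},\qquad c_{j+1}=c_j\pm r_{j+1},\qquad F_{j+1}(x)=F_j(x)\mp r_{j+1}\,\chi\Bigl(\frac{x-c_j}{r_j}\Bigr).
\]
Since $r_{j+1}\leq r_j/32$, the interval $I_{j+1}=(c_{j+1}-r_{j+1},c_{j+1}+r_{j+1})$ lies in the middle half of $I_j$. So $F_j(x)=x-c_j$ on $I_j$, and the derivatives of the added terms have disjoint supports. Hence $F_j'$ is $L$-Lipschitz and $F_j'\geq7/8$. Also $F_j(0)=-\beta$ and $F_j'(0)=1$. Thus $F_j\in\Kf(\mathbb R)$ and $p_*(F_j)=c_j$.

The two possible intervals $I_{j+1}$ are disjoint. For $j<k$, choose one that misses the point selected in round $j$ on the input $F_j$. Later modifications do not change the answer at that point. For $j=k$, choose one that misses the output. The error on $F_{k+1}$ is then at least $r_{k+1}=16L^{-1}32^{-2^{k+1}}\geq L^{-1}2^{-2^{k+4}}$.
\end{proof}

\subsection{Under Smale's condition}

Let $f(t)=\beta-t+\gamma t^2/(1-\gamma t)$ on $[0,1/\gamma)$, with $0<\alpha:=\beta\gamma\leq3-2\sqrt2$. Then $a_n=\gamma^{n-1}$, and $\Sf(E)$ is the class of analytic maps whose Smale invariants at $0$ are at most $\beta$ and $\gamma$. The next result shows that the constant $(13-3\sqrt{17})/4$ of $\alpha$-theory, see \cite{SS,Wang}, cannot be improved by changing the method. The symbol $\asymp$ means equality up to positive factors bounded above and below independently of $k$.

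\begin{theorem}
Let $\nu\geq1$, and let $\varepsilon_k$ be the least worst-case error on $\Sf(\ell_1)$ attainable with $k$ evaluations of $F,F',\dots,F^{(\nu)}$. Then
\[
\varepsilon_{k+1}\asymp\varepsilon_k^{\nu+1}\quad\text{if }\alpha<3-2\sqrt2,\qquad\qquad
\varepsilon_{k+1}\asymp\varepsilon_k^{(\nu+1)/2}\quad\text{if }\alpha=3-2\sqrt2 .
\]
For $\nu=1$, we have $\varepsilon_k=O(2^{-2^k})$ if and only if $\alpha\leq(13-3\sqrt{17})/4$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:three}, $\varepsilon_k=t_*-s_k$, where $s_{k+1}$ is a zero of the Taylor polynomial of degree $\nu$ of $f$ at $s_k$. Summing the remainder, with $\delta_k=s_{k+1}-s_k$, gives
\[
f(s_{k+1})=\frac{\gamma^\nu\delta_k^{\nu+1}}{(1-\gamma s_k)^{\nu+1}(1-\gamma s_{k+1})}\asymp\delta_k^{\nu+1}.
\]
The zero $t_*$ has multiplicity $\iota=1$ in the first case and $\iota=2$ in the second. Hence $\varepsilon_{k+1}\asymp\delta_k^{(\nu+1)/\iota}=O(\delta_k)$. Then $\varepsilon_k=\delta_k+\varepsilon_{k+1}\asymp\delta_k$, and the first assertion follows.

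Let $\nu=1$. If $\alpha=3-2\sqrt2$, the convergence is only linear, by the first assertion. Otherwise let $t_{**}$ be the second zero of $f$. A direct computation gives
\[
\frac{t_*-t_{k+1}}{t_{**}-t_{k+1}}=\frac{1-\gamma t_{**}}{1-\gamma t_*}\Bigl(\frac{t_*-t_k}{t_{**}-t_k}\Bigr)^2 .
\]
Therefore $\varepsilon_k\asymp\omega^{2^k}$, where
\[
\omega=\frac{t_*(1-\gamma t_{**})}{t_{**}(1-\gamma t_*)}=\frac{1-\alpha-\sqrt{1-6\alpha+\alpha^2}}{1-\alpha+\sqrt{1-6\alpha+\alpha^2}} .
\]
Finally, $\omega\leq1/2$ is equivalent to $2\alpha^2-13\alpha+2\geq0$, which here means $\alpha\leq(13-3\sqrt{17})/4$.
\end{proof}

\section{Final remarks}\label{s:fin}

The algorithm of Section~\ref{s:riem} is designed to bound the number of evaluations. We have not estimated the arithmetic cost of choosing $X_0$, nor optimized the constants, and it would be useful to have a practical method with the same guarantee. Two theoretical questions also remain. We do not know for which majorant functions beyond {\bf h5} Newton's method is exactly optimal over Banach spaces. We also do not know whether the term $\log_2(t_*/\varrho)$ in Theorem~\ref{t:two} is necessary, that is, whether strong negative curvature can conceal a zero as the geometry of $\ell_1$ does.

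\end{document}
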